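# A short proof of the Conn–Gould–Toint theorem on the symmetric rank one update

Claude

*Autonomous unpublished manuscript*

Conn, Gould and Toint proved that the matrices generated by the Symmetric Rank One update converge to the Hessian at the limit of the iterates, with an error bounded by a multiple of the largest recent error in the iterates. They assume a Lipschitz continuous Hessian, convergent iterates, uniformly linearly independent steps, and that every update passes the usual test on its denominator. This paper derives their theorem, under the same assumptions and with a smaller constant, from one inequality describing the effect of a single update on an arbitrary vector. No estimate of past secant equations and no comparison between pairs of steps is needed.

*Key words:* Quasi-Newton methods, symmetric rank one update, Hessian approximation.

## 1. Introduction

A quasi-Newton method for the problem

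$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

learns the curvature of the smooth function $f$ from its gradients. Alongside the iterates $x_k$ it maintains symmetric matrices $B_k$, which stand in for the Hessian. After each iteration, the differences

$$s_k \overset{\text{def}}{=} x_{k+1}-x_k,\qquad y_k \overset{\text{def}}{=} \nabla f(x_{k+1})-\nabla f(x_k) \tag{2}$$

are built into the next matrix through the secant equation

$$B_{k+1}s_k=y_k. \tag{3}$$

The Symmetric Rank One (SR1) formula achieves this by setting

$$B_{k+1}=B_k+\frac{r_kr_k^{\mathrm T}}{r_k^{\mathrm T}s_k},\qquad r_k \overset{\text{def}}{=} y_k-B_ks_k. \tag{4}$$

Equation (3) controls $B_{k+1}$ in one direction only. Nevertheless, Conn, Gould and Toint [4, Theorem 2] showed that, under the assumptions recalled in Section 2, the SR1 matrices converge to the true Hessian, at a rate governed by that of the iterates. Their theorem needs neither line searches nor positive definiteness, and so applies to trust region methods.

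The proofs known to us [1, 4] follow the pattern of the quadratic case. They first show that each matrix nearly satisfies the earlier secant equations, which requires comparing the curvatures met along different steps. They then convert this information into a bound on the Hessian error. Our aim is to show that both stages can be bypassed. We bound what one update does to the Hessian error along an *arbitrary* vector, and obtain the theorem by applying this bound repeatedly.

Section 2 states the assumptions and discusses earlier work. Section 3 contains the proof. Section 4, on which the proof does not depend, gives an example in which the constant must grow geometrically with the dimension.

## 2. Convergence of the Hessian approximations: assumptions and earlier proofs

We work with the algorithmic model of [4].

**Algorithm 1.** A point $x_0$, a symmetric matrix $B_0$ and a constant $c_1\in(0,1)$ are given. For $k=0,1,2,\dots$, perform the following steps.

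*Step 1.* Choose a step $s_k$, set $x_{k+1}=x_k+s_k$, and compute $y_k$ and $r_k$.

*Step 2.* If

$$|r_k^{\mathrm T}s_k|\ge c_1\|r_k\|\,\|s_k\|, \tag{5}$$

define $B_{k+1}$ by (4). Otherwise set $B_{k+1}=B_k$.

We use three conventions.

(i) Norms are Euclidean for vectors and spectral for matrices.

(ii) If $r_k=0$, the correction in (4) is taken to be zero. Thus (3) holds whenever (5) does.

(iii) We write $u_k\overset{\text{def}}{=}s_k/\|s_k\|$. If $s_k=0$, which forces $r_k=0$, we put $u_k=0$.

The assumptions are also those of [4].

(AS.1) The function $f$ has a continuous Hessian $H(x)\overset{\text{def}}{=}\nabla^2f(x)$ on $\mathbb R^n$.

(AS.2) For some $c_2>0$ and all $x,z\in\mathbb R^n$,

$$\|H(x)-H(z)\|\le c_2\|x-z\|. \tag{6}$$

(AS.3) The iterates $x_k$ have a limit $x_*\in\mathbb R^n$.

(AS.4) The steps are uniformly linearly independent. This means that, for some $c_3>0$, $k_0$ and $m\ge n$, every window $\{k,\dots,k+m\}$ with $k\ge k_0$ contains indices $k_1<\dots<k_n$ for which the smallest singular value of

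$$S_k\overset{\text{def}}{=}(u_{k_1},\dots,u_{k_n}) \tag{7}$$

is at least $c_3$.

When $f$ is quadratic, the SR1 update preserves all earlier secant equations. Hence $n$ well defined updates along independent steps produce the exact Hessian (see Fiacco and McCormick [6]). For other updating formulae, convergence of the matrices has been studied by Powell [8], Schuller [9], Ge and Powell [7] and Boggs and Tolle [2], among others.

Conn, Gould and Toint treat a general $f$ by perturbing the quadratic argument. Assuming (AS.1), (AS.2) and (5) at every iteration, their Lemma 1 states that, for $i>j$,

$$\|y_j-B_is_j\|\le\frac{c_2}{c_1}\left(\frac2{c_1}+1\right)^{i-j-2}\eta_{i,j}\|s_j\|, \tag{8}$$

where $\eta_{i,j}$ is the diameter of $\{x_j,\dots,x_i\}$. The induction proving (8) rests on an estimate, for each pair of steps, of

$$y_i^{\mathrm T}s_j-s_i^{\mathrm T}y_j=s_i^{\mathrm T}(H_i-H_j)s_j,\qquad H_l\overset{\text{def}}{=}\int_0^1H(x_l+\tau s_l)\,\mathrm d\tau. \tag{9}$$

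The diameters are then bounded by distances to $x_*$, and a second use of (AS.2) replaces $y_j$ by $H(x_*)s_j$. The outcome is Theorem 2 below, with the constant

$$\frac{c_2}{c_3}\left(\frac2{c_1}\left(\frac2{c_1}+1\right)^m+1\right)\sqrt n. \tag{10}$$

The closest later work is that of Arguillère [1]. He allows $y_k=A_ks_k$ for any convergent sequence of symmetric matrices $A_k$, which removes the need for Lipschitz continuity. His proof keeps the same plan: an induction like (8), based on the pairwise quantities (9), followed by a passage to the limit matrix.

None of these results is used below.

## 3. Symmetric Rank One update for nonquadratic functions: a direct proof

Under (AS.1) and (AS.3), define

$$E_k\overset{\text{def}}{=}B_k-H(x_*),\qquad q\overset{\text{def}}{=}1+\frac1{c_1}. \tag{11}$$

The matrices $E_k$ are symmetric. We begin with a single update.

**Lemma 1.** *Assume that* (5) *holds at iteration $i$ and that $\|E_{i+1}u_i\|\le\delta$. Then, for every unit vector $v$,*

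$$\|E_{i+1}v\|+\delta\le q\,\bigl(\|E_iv\|+\delta\bigr). \tag{12}$$

**Proof.** The vector $d=E_{i+1}v-E_iv$ is a multiple of $r_i$. Hence (5) and the symmetry of $E_{i+1}$ give

$$c_1\|d\|\le|u_i^{\mathrm T}d|=|(E_{i+1}u_i)^{\mathrm T}v-u_i^{\mathrm T}E_iv|\le\delta+\|E_iv\|. \tag{13}$$

Now use $\|E_{i+1}v\|\le\|E_iv\|+\|d\|$. □

This is all that we need for the theorem of Conn, Gould and Toint.

**Theorem 2.** *Let $\{x_k\}$ and $\{B_k\}$ be generated by Algorithm* 1. *Assume* (AS.1)–(AS.4), *and that* (5) *holds at every iteration. Then, for all $k\ge k_0$,*

$$\|B_{k+m+1}-H(x_*)\|\le c_4\varepsilon_k, \tag{14}$$

*where*

$$\varepsilon_k\overset{\text{def}}{=}\max_{k\le i\le k+m+1}\|x_i-x_*\|,\qquad c_4\overset{\text{def}}{=}\frac{2c_2}{c_3}\,q^m\sqrt n. \tag{15}$$

*In particular, $B_k$ converges to $H(x_*)$.*

**Proof.** Fix $k\ge k_0$, and put $N=k+m+1$ and $\delta=c_2\varepsilon_k$. For $k\le i<N$, the segment from $x_i$ to $x_{i+1}$ lies within distance $\varepsilon_k$ of $x_*$. Thus, by (3) and (6),

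$$\|E_{i+1}u_i\|=\left\|\int_0^1\bigl(H(x_i+\tau s_i)-H(x_*)\bigr)u_i\,\mathrm d\tau\right\|\le\delta. \tag{16}$$

Let $u_j$ be a column of $S_k$. Apply Lemma 1 with $v=u_j$ at the iterations $i$ with $j<i<N$. There are at most $m$ of them, so

$$\|E_Nu_j\|\le q^m\bigl(\|E_{j+1}u_j\|+\delta\bigr)\le2q^m\delta. \tag{17}$$

This bounds each of the $n$ columns of $E_NS_k$. Therefore

$$\|E_N\|\le\|E_NS_k\|\,\|S_k^{-1}\|\le\frac{2q^m\delta\sqrt n}{c_3}, \tag{18}$$

which is (14). Finally, $\varepsilon_k\to0$ by (AS.3). □

The hypotheses and conclusions are those of [4, Theorem 2], and $c_4$ is smaller than (10) for all admissible values of the parameters.

Combining symmetry with the test (5) is already central to [4], and the last step (18) is the same as there. The simplification comes from writing the correction as $E_{i+1}-E_i$ and letting the *new* error act on the current step, where the secant equation makes it small. As a result, (13) does not require $v$ to be an earlier step, or to have a gradient difference associated with it. The pairwise quantities (9), the diameters $\eta_{i,j}$ and the induction hypothesis (8) all disappear, as does the conversion from secant residuals to Hessian errors. The Lipschitz condition is used once, in (16).

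Lemma 1 has two classical relatives. Measuring the effect of one update against the fixed matrix $H(x_*)$ is the idea of bounded deterioration of Broyden, Dennis and Moré [3], applied here to one vector at a time. Also, if $f$ is quadratic and the steps are coordinate vectors, then (4) performs Gaussian elimination on $E_k$ and (5) is a threshold pivoting test. In that case, (12) with $\delta=0$ corresponds to the familiar bound on growth per elimination step (see [5]).

The rate estimate of [4, Corollary 3] follows as it does there.

**Corollary 3.** *Under the assumptions of Theorem* 2, *suppose that $\|x_{k+1}-x_*\|\le c_5\|x_k-x_*\|$ for some $c_5\ge0$ and all large $k$. Then, for all large $k$,*

$$\|B_{k+m+1}-H(x_*)\|\le c_4\max[1,c_5^{m+1}]\,\|x_k-x_*\|. \tag{19}$$

**Proof.** For large $k$ we have $\varepsilon_k\le\max[1,c_5^{m+1}]\,\|x_k-x_*\|$. Substitute this in (14). □

The proof also covers Hessians that are merely continuous, as in [1], and it tolerates infinitely many skipped updates.

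**Corollary 4.** *Let $\{x_k\}$ and $\{B_k\}$ be generated by Algorithm* 1. *Assume* (AS.1), (AS.3) *and* (AS.4), *with the indices $k_1,\dots,k_n$ always chosen among iterations at which* (5) *holds. Then, for all $k\ge k_0$,*

$$\|B_{k+m+1}-H(x_*)\|\le\frac{2q^m\sqrt n}{c_3}\max_{\|x-x_*\|\le\varepsilon_k}\|H(x)-H(x_*)\|, \tag{20}$$

*and $B_k$ converges to $H(x_*)$.*

**Proof.** Repeat the proof of Theorem 2 with $\delta$ equal to the maximum in (20). At the iterations of the window where (5) holds, (16) and hence (12) remain valid. At the others, $E_{i+1}=E_i$ and (12) is trivial. So (17) and (18) are unchanged. The maximum tends to zero because $H$ is continuous. □

Finally, (16) and (17) make no use of the uniformity in (AS.4). Keep the other assumptions of Theorem 2, and suppose only that $S_k^*=(u_k,\dots,u_{k+n-1})$ is nonsingular. Since $\|S_k^*\|\ge1$, the norm of its inverse is at most its condition number $\kappa(S_k^*)$. The first inequality of (18), with $m=n$, then gives

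$$\|B_{k+n+1}-H(x_*)\|\le2c_2q^n\sqrt n\,\kappa(S_k^*)\,\varepsilon_k, \tag{21}$$

which is the estimate of [4, Corollary 4].

## 4. An example

One might hope to simplify the proof further by showing that errors are not amplified from one update to the next. The following example, in which $m=n$, shows that geometric growth does occur.

Let $n\ge3$, $t>1$ and $c_1=(t^2+2)^{-1/2}$, and let $e_1,\dots,e_n$ be the coordinate vectors. Fix a smooth function $\varphi(a,b)$ with compact support in the half-plane $b<0$ and with $\nabla\varphi(0,-1)=(-1,0)^{\mathrm T}$. Then

$$f(x)=\tfrac12\|x\|^2+\varphi(e_1^{\mathrm T}x,\,e_n^{\mathrm T}x) \tag{22}$$

satisfies (AS.1) and (AS.2), with $c_2$ independent of $n$ and $t$.

Take $x_0=-e_n$ and $s_k=2^{-k}u_k$, where $u_0,u_1,\dots$ run cyclically through the $n+1$ vectors

$$e_n,\ e_1,\ \dots,\ e_{n-1},\ e_{n-1}.$$

Then (AS.4) holds with $k_0=0$, $m=n$ and $c_3=1$, and (AS.3) holds with $\varepsilon_0\le2$. We have $x_1=0$ and $e_n^{\mathrm T}x_k\ge0$ for $k\ge1$. Consequently $H(x_*)=I$, $y_0=e_n+e_1$, and $y_k=s_k$ for $k\ge1$.

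Put $w_l=e_n+e_l-te_{l+1}$ for $1\le l\le n-2$, and $w_{n-1}=e_n+e_{n-1}$. For $1\le i\le n$, define

$$F_i\overset{\text{def}}{=}\sum_{l=i}^{n-1}t^{l-1}w_lw_l^{\mathrm T}-\sigma e_ne_n^{\mathrm T},\qquad \sigma\overset{\text{def}}{=}\sum_{l=1}^{n-1}t^{l-1}. \tag{23}$$

Then

$$F_1e_n=\sum_{l=1}^{n-1}t^{l-1}(w_l-e_n)=e_1,\qquad F_ie_i=t^{i-1}w_i\quad(1\le i\le n-1). \tag{24}$$

Starting from $B_0=I+F_1$, the algorithm behaves as follows.

- By (24), $r_0=0$, so $E_1=F_1$.
- If $1\le i\le n-1$ and $E_i=F_i$, then $r_i=-2^{-i}t^{i-1}w_i$. Since $w_i^{\mathrm T}e_i=1$ and $\|w_i\|\le1/c_1$, the test (5) holds, and (4) gives $E_{i+1}=F_{i+1}$.
- Next, $r_n=0$, so $E_{n+1}=F_n=-\sigma e_ne_n^{\mathrm T}$.
- Finally, $r_{n+1}=\sigma s_{n+1}$, so $E_{n+2}=0$ and all later residuals vanish.

Thus (5) holds at every iteration, and yet

$$\|B_{m+1}-H(x_*)\|=\sigma\ge\tfrac12\,t^{m-2}\varepsilon_0. \tag{25}$$

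For $c_1<1/\sqrt3$, the base $q$ in (15) therefore cannot be replaced, in a bound valid for all dimensions, by any number smaller than $t=(c_1^{-2}-2)^{1/2}$. As $c_1\to0$, the ratio $q/t$ tends to one, whereas the corresponding ratio for the base in (10) tends to two.

## 5. Conclusion

The theorem of Conn, Gould and Toint follows from two observations. The secant equation makes the Hessian error small along the latest step. An update that passes the test (5) keeps the error small, up to a fixed factor, along any vector where it was already small. Applying the second observation across a window of independent steps gives both the convergence of the matrices and its rate, with a smaller constant than the original one. As in [4], uniform linear independence of the steps remains an assumption.
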